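\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\hc}{hc}

\title{Short Hardness Proofs for Local Correlation Clustering \\ and Dissimilarity Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chatziafratis, Gupta and Lee (2020) proved that it is $\mathbf{NP}$-hard to decide whether a complete signed graph can be clustered with at most $3$ mistakes per vertex. We give a short, self-contained reduction from Exact Cover in which one triangle inequality replaces their case analysis. It works for every budget $k\ge 2$, so it also raises their inapproximability factor from $\tfrac43$ to $\tfrac32$. We then simplify their second result, the hardness of Dissimilarity Hierarchical Clustering under the Unique Games Conjecture, and improve its factor from $\tfrac{9159}{9189}\approx 0.9967$ to any constant above $\tfrac{158}{159}\approx 0.9937$.
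\end{abstract}

\section{Introduction}

\textit{Correlation Clustering} and \textit{Hierarchical Clustering} both group items from pairwise information without being told how many groups to form. Chatziafratis, Gupta and Lee~\cite{CGL} proved a hardness of approximation result for a variant of each. We reprove both, guided by one observation: the two objectives are much easier to analyze when the input graph is regular.

\subsection{Correlation Clustering with the Local Objective}

An instance of Correlation Clustering (CC)~\cite{BBC} on a complete graph marks every pair of vertices as positive or negative. We identify it with the graph $G$ of positive pairs. A clustering is a partition of the vertices, and a \emph{mistake} is a positive pair that is separated or a negative pair that is kept together. In the $\ell_\infty$ version of Local Correlation Clustering (local-CC), the \emph{value} of a clustering is the largest number of mistakes at one vertex, and we wish to minimize it.

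Puleo and Milenkovic~\cite{PM} introduced this objective, proved it $\mathbf{NP}$-hard and gave a $48$-approximation. The ratio has since dropped to $7$~\cite{CGS}, $5$~\cite{KMZ}, $4$~\cite{HIA} and $3$~\cite{CRS}. Per-vertex budgets also appear in work on Cluster Editing. There, Komusiewicz and Uhlmann~\cite{KU} proved hardness with four modifications per vertex, and with two if only deletions are allowed, that is, if clusters are \emph{required} to be cliques. Abu-Khzam~\cite{AK} treated separate, vertex-dependent budgets for additions and deletions. The main theorem of~\cite{CGL} says that value $3$ is hard to tell from value $4$, which gives the factor $\tfrac43$. Its proof builds flower and bouquet gadgets on a hypergraph, and spends five structural lemmas on the clusters that these gadgets admit. Our argument does not enumerate cluster shapes, and it gives more:

\begin{theorem}\label{th:cc}
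On complete graphs, local-CC is $\mathbf{NP}$-hard to approximate within any factor smaller than $\tfrac32$, and in particular within $\tfrac43$.
\end{theorem}

\subsection{Hierarchical Clustering with Dissimilarities}

In Hierarchical Clustering (HC) we output a rooted binary tree $T$ whose leaves are the vertices of a graph with edge weights $w\ge0$. Write $|T_{i,j}|$ for the number of leaves below the lowest common ancestor of $i$ and $j$. For similarity weights, Dasgupta~\cite{Das} proposed to minimize
\begin{equation}\label{eq:obj}
\sum_{(i,j)\in E} w_{i,j}\,|T_{i,j}|.
\end{equation}
In Dissimilarity HC, due to Cohen-Addad et al.~\cite{CKMM}, the same sum is maximized. Approximation ratios of $0.667$~\cite{CCN} and $0.716$~\cite{RS} are known.

Under the Unique Games Conjecture (UGC)~\cite{Khot}, the factor $\tfrac{9159}{9189}$ is shown to be hard in~\cite{CGL}. That proof opens up the Max-Cut reduction of Khot et al.~\cite{KKMO}, runs it on linear equations modulo $q$, builds a tree with $q$ balanced levels, and bounds Gaussian probabilities from numerical plots. We need only the statement of the Max-Cut theorem, and our constants can be checked by hand.

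\begin{theorem}\label{th:hc}
Assuming the UGC, Dissimilarity HC on simple unweighted graphs is $\mathbf{NP}$-hard to approximate within any factor larger than $\tfrac{158}{159}$, and in particular within $\tfrac{9159}{9189}$.
\end{theorem}

\section{Hardness of Local Correlation Clustering}

This section proves the following gap statement. The case $k=3$ is~\cite[Theorem~3]{CGL}, and the case $k=2$ gives Theorem~\ref{th:cc}.

\begin{theorem}\label{th:main}
Fix an integer $k\ge 2$. Given a local-CC instance on a complete graph, it is $\mathbf{NP}$-hard to decide which of the following holds:
\begin{itemize}
    \item YES case: Some clustering makes at most $k$ mistakes at every vertex.
    \item NO case: Each clustering makes at least $k+1$ mistakes at some vertex.
\end{itemize}
\end{theorem}

\noindent We encode {\sc Exact Cover by 3-Sets} as a partition into triangles and pad the graph until it is $(k+2)$-regular. The ingredients have been used before. Our gadget is essentially the one of van Rooij, van Kooten Niekerk and Bodlaender~\cite{RKB} for triangle partitions in degree four, and it also forms half of the bouquet in~\cite{CGL}. Triangle partitions are a source of hardness for clustering in~\cite{KU,PM}. The padding is the textbook way to embed a graph in a regular one, and inequality~\eqref{eq:tri} below comes from the algorithm of Heidrich, Irmai and Andres~\cite{HIA}. What we add is that, in the padded graph, this inequality alone forces all clusters to be cliques.

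\paragraph{Exact Covers:} In {\sc Exact Cover by 3-Sets} we are given a family $\mathcal S$ of $3$-element subsets (\emph{triples}) of a set $X$. We ask for a subfamily that contains each element exactly once. This is a classical $\mathbf{NP}$-complete problem~\cite[SP2]{GJ}. The following restriction is also classical, and we include its proof for completeness.

\begin{lemma}\label{lem:x3c}
{\sc Exact Cover by 3-Sets} is $\mathbf{NP}$-hard even if each element lies in at most three triples.
\end{lemma}

\begin{proof}
While some $x$ lies in more than three triples, create elements $x',y,z$, replace $x$ by $x'$ in two of its triples, and add $\{x,y,z\}$ and $\{x',y,z\}$. Now $x$ lies in one triple fewer, and each new element lies in at most three. An exact cover uses exactly one of the added triples, which leaves exactly one of $x,x'$ to be covered by the old ones. Either choice is allowed, so the answer is unchanged.
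\end{proof}

\paragraph{Constructing Triangles and Books:} Given such an instance, define a graph $G_0$ (see Figure~\ref{fig:book}):
\begin{itemize}
    \item For each triple $S$, take a triangle $\Delta_S$ on three new vertices $v_{S,x}$, $x\in S$.
    \item For each element $x$, take two new adjacent vertices $a_x,b_x$, and join both to $v_{S,x}$ for every $S\ni x$. All these vertices form the \emph{book} of $x$. The triangles $\{a_x,b_x,v_{S,x}\}$ are its \emph{pages}.
\end{itemize}
The degrees of $G_0$ lie between $1$ and $4\le k+2$. To \emph{double} a graph, take two disjoint copies of it and join each vertex of degree less than $k+2$ to its own copy. After at most $k+1$ doublings, $G_0$ becomes a $(k+2)$-regular graph $G$, made of at most $2^{k+1}$ copies of $G_0$ and edges between them. This $G$ is our local-CC instance: its edges are positive and all other pairs are negative.

\begin{figure}[ht]
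\centering
\begin{tikzpicture}[dot/.style={circle,fill,inner sep=1.6pt}]
\node[dot,label=below:{$a_x$}] (a) at (-0.8,0) {};
\node[dot,label=below:{$b_x$}] (b) at (0.8,0) {};
\draw[very thick] (a) -- (b);
\foreach \p/\n in {-3/R,0/S,3/T}{
  \draw[fill=gray!15] (\p,1.3) -- (\p-0.7,2.4) -- (\p+0.7,2.4) -- cycle;
  \node[dot] (v\n) at (\p,1.3) {};
  \node[dot] at (\p-0.7,2.4) {};
  \node[dot] at (\p+0.7,2.4) {};
  \node at (\p,2.05) {$\Delta_{\n}$};
  \node at (\p+0.6,1.4) {$v_{\n,x}$};
  \draw (a) -- (v\n) -- (b);
}
\end{tikzpicture}
\caption{The book of an element $x$ that lies in the triples $R,S,T$.}
\label{fig:book}
\end{figure}

\begin{lemma}\label{lem:main}
The family $\mathcal S$ contains an exact cover if and only if $G$ has a clustering of value at most $k$.
\end{lemma}

\noindent We prove this after one lemma about the graph and one about its clusterings.

\begin{lemma}\label{lem:graph}
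In $G$:
\begin{itemize}
    \item[a)] The cliques with at least three vertices are the copies of the triangles $\Delta_S$ and of the pages.
    \item[b)] Two distinct non-adjacent vertices have at most two common neighbours.
\end{itemize}
\end{lemma}

\begin{proof}
Consider $G_0$ first. A clique containing $a_x$ or $b_x$ lies in a page, and any other clique lies in some $\Delta_S$. This gives a). For b), two non-adjacent vertices $v_{S,x},v_{T,y}$ have $S\ne T$, so they can share only $a_x$ and $b_x$. A vertex not adjacent to $a_x$ lies outside the book of $x$ and has at most one neighbour in it, so it shares at most one neighbour with $a_x$. The same goes for $b_x$.

Doubling adds a matching between two copies. Hence it creates no triangle, and no new common neighbour of two vertices in the same copy. Vertices $u,v$ in different copies can share only the copy of $u$ and the copy of $v$. So both properties persist.
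\end{proof}

\begin{lemma}\label{lem:cliques}
A clustering of $G$ has value at most $k$ if and only if each cluster is a clique with at least three vertices.
\end{lemma}

\begin{proof}
Let $N[u]$ consist of $u$ and its neighbours, so that $|N[u]|=k+3$. A vertex $u$ in a cluster $C$ has exactly $|N[u]\sd C|$ mistakes, where $\sd$ is the symmetric difference. If the value is at most $k$, then any distinct $u,v\in C$ satisfy
\begin{equation}\label{eq:tri}
|N[u]\sd N[v]|\;\le\;|N[u]\sd C|+|C\sd N[v]|\;\le\;2k.
\end{equation}
Thus $|N[u]\cap N[v]|\ge (k+3)-k=3$, and $u,v$ are adjacent by Lemma~\ref{lem:graph}b). So every cluster is a clique. Finally, each vertex of a clique cluster $C$ has $k+3-|C|$ mistakes, which is at most $k$ exactly when $|C|\ge3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
By Lemmas~\ref{lem:cliques} and~\ref{lem:graph}a), $G$ has a clustering of value at most $k$ if and only if the vertices of $G_0$ can be partitioned into pages and triangles $\Delta_S$.

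\textbf{YES case:} Given an exact cover, take the three pages $\{a_x,b_x,v_{S,x}\}$, $x\in S$, for each $S$ in the cover, and take $\Delta_S$ for every other $S$. This is such a partition.

\textbf{NO case:} We show that such a partition yields an exact cover. Select the triples $S$ for which $\Delta_S$ is not a part. The vertex $v_{S,x}$ can be covered only by $\Delta_S$ or by its own page, so that page is a part exactly when $S$ is selected. Each $a_x$ lies in exactly one part, which is a page of its book. Hence each $x$ lies in exactly one selected triple.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For fixed $k$, the graph $G$ is built in polynomial time. Combine Lemmas~\ref{lem:x3c} and~\ref{lem:main}.
\end{proof}

\section{Hardness of Dissimilarity Hierarchical Clustering}

Let $G$ be a loopless weighted graph on $n\ge2$ vertices, scaled to have total weight $1$. Write $\mc(G)$ for the weight of a maximum cut, and $\hc(G)$ for the maximum of~\eqref{eq:obj} divided by $n$.

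\begin{definition}
A graph is \emph{$\eps$-nearly regular} if each weighted degree is at least $1-\eps$ times the average.
\end{definition}

\noindent The one external result we use is the Max-Cut theorem of Khot, Kindler, Mossel and O'Donnell, whose analysis also underlies the proof in~\cite{CGL}.

\begin{theorem}[{\cite[Theorem~1]{KKMO}}, with~\cite{MOO}]\label{th:kkmo}
Assume the UGC, and fix $\rho\in(-1,0)$ and $\eps>0$. For weighted graphs $H$, it is $\mathbf{NP}$-hard to distinguish $\mc(H)\ge\frac{1-\rho}{2}-\eps$ from $\mc(H)\le\frac{\arccos\rho}{\pi}+\eps$.
\end{theorem}

\noindent The next lemma shows that a regular Max-Cut instance already serves as an HC instance. The principle that a very good tree yields a large cut once high degrees are absent is behind the algorithm of~\cite{CCN}. Inspecting one large node and its children is borrowed from~\cite{CGL}.

\begin{lemma}\label{lem:sandwich}
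If $G$ is $\eps$-nearly regular, then $\mc(G)\le\hc(G)\le\frac{3+\mc(G)}{4}+\frac{\eps}{2}$.
\end{lemma}

\begin{proof}
For the lower bound, split along a maximum cut at the root.

For the upper bound, put $s=\mc(G)+2\eps$ and let $w(U)$ be the weight inside a vertex set $U$. The degrees in $U$ sum to at least $2|U|/n-2\eps$ and to at most $2w(U)+\mc(G)$. Hence
\[
w(U)\ \ge\ |U|/n-s/2 .
\]
Given a binary tree, take a lowest node with more than $n/2$ leaves. Let $A$ be its set of leaves, with $|A|=\gamma n$, and let $B$ be that of its larger child, so that $\gamma n/2\le|B|\le n/2$. The \emph{loss} $1-|T_{i,j}|/n$ of an edge is nonnegative. It is at least $1-\gamma$ inside $A$, and at least $\frac12=(1-\gamma)+(\gamma-\frac12)$ inside $B$. So the total weighted loss is at least
\begin{align*}
(1-\gamma)\,w(A)+\Big(\gamma-\frac12\Big)w(B)
&\ \ge\ (1-\gamma)\Big(\gamma-\frac s2\Big)+\Big(\gamma-\frac12\Big)\frac{\gamma-s}{2}\\
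&\ =\ \frac{1-s}{4}+\frac{(1-\gamma)(2\gamma-1)}{4}\ \ge\ \frac{1-s}{4}.
\end{align*}
Therefore $\hc(G)\le(3+s)/4$.
\end{proof}

\noindent It remains to make the instance nearly regular and unweighted. This is routine preprocessing in the style of~\cite{CST,Tre}. We spell it out because the reduction written in~\cite{CGL} stops at a weighted graph.

\begin{lemma}\label{lem:regular}
Fix $\eps>0$. From a weighted graph $H$ one can build, in deterministic polynomial time, a simple unweighted $\eps$-nearly regular graph $G$ with $|\mc(G)-\mc(H)|\le\eps$.
\end{lemma}

\begin{proof}
Choose $\delta\le\frac12$ such that $1/\delta$ is a positive integer and $2\delta+\sqrt\delta\le\eps$. Discarding at most a $\delta$ fraction of the weight changes $\mc$ by at most $\delta$. We do this twice.

\emph{Equalizing degrees.} Scale $H$ to total weight $|E(H)|/\delta$, round the weights down, and delete isolated vertices. The degrees $d_v$ are now positive integers with sum $N\le2|E(H)|/\delta$. Replace each $v$ by $d_v$ twins, and spread each weight $w_{u,v}$ evenly over the $d_ud_v$ pairs of twins. Every degree becomes $1$. The splitting preserves $\mc$: old cuts lift, and a new cut is matched in expectation by letting each vertex follow a random one of its twins. Now take a prime $p\in[N/\delta,2N/\delta]$, multiply the weights by $p$ and round down again. We obtain a loopless multigraph $H'$ with degrees in $[(1-\delta)p,\,p]$ and $|\mc(H')-\mc(H)|\le2\delta$.

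\emph{Removing parallel edges.} Label the edges of $H'$ by elements of $\F_p$ so that parallel edges get distinct labels. Let $G$ have vertex set $V(H')\times\F_p^2$. For each edge $ab$ with label $t$, join $(a,x,y)$ to $(b,x',y')$ whenever $y+y'+xx'=t$. These bipartite graphs are $p$-regular and edge-disjoint, so $G$ is simple and $\delta$-nearly regular. Cuts of $H'$ lift, so $\mc(G)\ge\mc(H')$.

Conversely, take a cut of $G$ with a fraction $\alpha_a$ of each set $\{a\}\times\F_p^2$ on its left side, and fix an edge $ab$ with label $t$. For uniformly random $(x',y')$, the $p$ values $t-y'-xx'$, $x\in\F_p$, are uniform and pairwise independent. Let $Z$ be the fraction of the $p$ corresponding neighbours of $(b,x',y')$ that lie on the left. Then $Z$ has mean $\alpha_a$ and variance at most $1/p\le\delta$, so $\E|Z-\alpha_a|\le\sqrt\delta$. The fraction of this bipartite graph that is cut is therefore at most $\alpha_a(1-\alpha_b)+(1-\alpha_a)\alpha_b+\sqrt\delta$. Placing each $a$ on the left independently with probability $\alpha_a$ now shows that $\mc(G)\le\mc(H')+\sqrt\delta$.
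\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hc}]
Take $\rho=-\frac{79}{80}$ in Theorem~\ref{th:kkmo}. Then $\frac{1-\rho}{2}=\frac{159}{160}$. Also $\frac{\arccos\rho}{\pi}<\frac{19}{20}$, because $\cos\frac{\pi}{20}\ge1-\frac{\pi^2}{800}>\frac{79}{80}$. Convert $H$ to $G$ by Lemma~\ref{lem:regular} and apply Lemma~\ref{lem:sandwich}:\footnote{If one allows $H$ to have loops, of total weight $\lambda$, delete them first. This divides both Max-Cut thresholds by $1-\lambda$, which only lowers the final ratio.}
\begin{itemize}
    \item YES case: $\hc(G)\ge\frac{159}{160}-2\eps$.
    \item NO case: $\hc(G)\le\frac14\big(3+\frac{19}{20}+2\eps\big)+\frac\eps2=\frac{158}{160}+\eps$.
\end{itemize}
For small enough $\eps$, an approximation within a fixed factor above $\frac{158}{159}$ separates the two cases.
\end{proof}

\begin{remark}
The UGC enters only through Theorem~\ref{th:kkmo}. A recent preprint~\cite{OAI} states the same gap unconditionally for rational $\rho$. Granting that result, the proof above gives Theorem~\ref{th:hc} with no conjecture.
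\end{remark}

\end{document}
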